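# The Memory Cost of Iterated Bayesian Inference with Imperfect Fuzzy Likelihoods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterated Bayesian inference multiplies the number of fuzzy rules at each step. We show that the real cost on random data depends on the set of parameters that best fit the data source. Let the likelihood be positive and analytic on compact boxes and let the prior lie between positive constants. Let the data be independent draws in $\mathbb R^k$ from any source. The source need not belong to the model. Let $q$ be the smaller of $k$ and the dimension of the best-fit set. One recursive scheme tracks the exact posterior with expected total-variation error $O(n^{-1/8})$ without knowing the source. It almost surely reports from $O(\log^q n)$ rules and stores $O(\log^{q+1}n)$ bits between observations. We do not bound its computation. A converse holds for likelihoods built from entire functions of finite order. These include fuzzy systems with Gaussian, Cauchy, or sinc sets. Suppose that the source has a density bounded below and that distinct best-fit parameters give distinct likelihoods. Then every scheme with small enough error needs order $\log^{r+1}n$ bits if the complex zeros of the best-fit likelihoods have curvature rank $r\ge1$. This rank is positive unless those likelihoods locally form an exponential family. The two bounds match when $r=q$. So under these conditions an identifiable scalar parameter costs either $O(\log n)$ bits or exactly order $\log^2 n$ bits. A single likelihood with $3d$ rules and $d$ parameters attains each of the orders $\log^2n,\dots,\log^{d+1}n$ as the source varies.**

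## I. Iterated Inference with Fuzzy Likelihoods

Fuzzy rules free Bayesian inference from conjugate models but they give up the fixed-size conjugate update. Osoba, Mitaim, and Kosko [19] showed that a likelihood with $m_1$ rules and a prior with $m_2$ rules give a posterior with $m_1m_2$ rules. So $n$ updates give $m_1^nm_2$ rules. They left open how to control this explosion. We ask how much *any* recursive method must remember in order to track that posterior on random data.

A fuzzy likelihood only approximates the process that produces the data. So we let the data come from an arbitrary source. The answer then turns on how many parameter values tie for the best fit to that source.

Three rules already show the effect:

Rule 1: If $\Theta$ is *negative* then $X$ is *near* $-\frac23$
Rule 2: If $\Theta$ is *near zero* then $X$ is *near* $0$
Rule 3: If $\Theta$ is *positive* then $X$ is *near* $\frac23$

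Use the raised-cosine if-part sets $\frac13(1+\cos(\pi\theta-\frac{2\pi j}3))$ and then-part probability density functions (pdfs) $\frac12(1+\cos(\pi x-\frac{2\pi j}3))$ for $j=-1,0,1$. Adding the fired rules gives the likelihood

$$g_1(x|\theta)=\tfrac14\,(2+\cos\pi(x-\theta)),\qquad |x|\le1,\ |\theta|\le\tfrac12 .\tag{1}$$

The product construction lists $3^n$ rules after $n$ samples. We show that a bounded number of active rules and $O(\log n)$ bits suffice whenever the expected log-likelihood is not constant in $\theta$. Uniform noise makes it constant. Then order $\log^2n$ bits are both necessary and sufficient. The posterior keeps moving among the tied values and the learner must be ready for each place it may go.

Table I summarizes the results. Section II defines its terms.

**TABLE I. Cost of tracking the posterior after $n$ random samples.**

| Case | Reporting rules | Sufficient bits | Necessary bits |
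|---|---|---|---|
| Finitely many best fits or an exponential family | $O(1)$ | $O(\log n)$ | not studied here |
| Best-fit set of dimension $s$ and $q=\min(s,k)\ge1$ | $O(\log^qn)$ | $O(\log^{q+1}n)$ | $\Omega(\log^{r+1}n)$ under the hypotheses of Theorem 3 |

Earlier work treats exact summaries or regular models or gives only upper bounds. Conjugate if-part sets reduce the rule explosion for special set shapes [20]. The Darmois–Koopman–Pitman theorem [16], [22] confines exact sufficient statistics of fixed dimension to exponential families. Alvarez [1] gives recent lower bounds for exact summaries in logistic regression. Huggins, Adams, and Broderick [15] accumulate polynomial approximations of the log-likelihood. Their method leads to $O(\log^dn)$ stored numbers for $d$ parameters and arbitrary data. Theorem 1 replaces $d$ with the dimension of the best-fit set when the data are random.

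Campbell [8] obtains coresets of polylogarithmic size under general conditions when the whole sample is available. One-pass Bernstein–von Mises theorems [17] cover regular models with Gaussian limits. Hayashi and Tan [14] show that $\frac d2\log n$ bits is the size of an approximate sufficient statistic in a regular and correctly specified model. Berk [6] observed that a posterior need not converge when several parameters fit a wrong model equally well. We find the memory cost of that behavior. We know of no earlier matching bounds of higher order than $\log n$ for a fixed smooth model with independent data. The survey [5] reviews inference with limited memory.

Section II sets up the problem. Section III gives the scheme and its upper bound. Section IV shows how complex zeros of a likelihood obstruct low-rank approximation. Section V turns this obstruction into a lower bound for all recursive schemes. The Appendix contains the proofs.

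## II. Sources, Best Fits, and Recursive Schemes

### A. The Model and the Source

The sample space $\mathcal X\subset\mathbb R^k$ and the parameter space $\mathcal D\subset\mathbb R^d$ are compact boxes with nonempty interiors. Two assumptions hold throughout:

- The likelihood $g(x|\theta)$ is positive and real-analytic on a neighborhood of $\mathcal X\times\mathcal D$.
- The prior pdf $h(\theta)$ lies between two positive constants on $\mathcal D$.

Put $\ell(x,\theta)=\log g(x|\theta)$. The exact posterior is

$$f_n(\theta)\propto h(\theta)e^{L_n(\theta)},\qquad L_n(\theta)=\sum_{t=1}^n\ell(X_t,\theta).\tag{2}$$

This is the iterated doubly fuzzy posterior of [19] when $g$ and $h$ are fuzzy systems. The model is an *exponential family* if the functions $\ell(\cdot,\theta)$ span a finite-dimensional space.

The samples $X_t$ are independent draws from a probability law $P$ on $\mathcal X$ that we call the *source*. Define

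$$\Lambda(\theta)=\int\ell(x,\theta)\,dP(x),\qquad \Lambda^*=\max_{\mathcal D}\Lambda,\qquad M(\eta)=\{\theta\in\mathcal D:\Lambda(\theta)\ge\Lambda^*-\eta\}.$$

The *best-fit set* is $M=M(0)$. It is compact and semianalytic because $\Lambda$ is analytic. So it has an integer dimension $s$ and it is finite exactly when $s=0$. Put $q=\min(s,k)$.

### B. Recursive Schemes

A *recursive scheme* keeps a finite binary string $\sigma_t$. It updates this state by a measurable rule $\sigma_t=U_t(\sigma_{t-1},X_t)$ and reports a pdf $F_t$ that depends only on $t$ and $\sigma_t$. Its memory is the length $|\sigma_t|$. Its error is the total-variation distance $\mathrm{TV}(F_t,f_t)=\frac12\int|F_t-f_t|$.

We count bits because rule counts alone can mislead. The Watkins representation in [19] writes any bounded posterior with two rules by hiding it inside the if-part sets. We count only what the scheme carries from one observation to the next. We do not count the time or scratch space of an update.

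Constants $C$ and $c$ are positive and may change from line to line. They may depend on $g$, $h$, and $P$ but not on $n$.

## III. Adaptive Rule Tables

### A. Tables

Let $A\subset\mathcal D$ be compact and nonempty. An *$\eta$-table* on $A$ consists of anchors $\theta_1,\dots,\theta_m\in A$ and continuous if-part functions $p_j:A\to[-1,1]$ with $\sum_jp_j=1$ such that

$$\Big|\ell(x,\theta)-\sum_{j=1}^mp_j(\theta)\,\ell(x,\theta_j)\Big|\le\eta\qquad\text{on }\mathcal X\times A.\tag{3}$$

Let $m(A,\eta)$ be the least possible number of rules. Fix one smallest table for each pair $(A,\eta)$.

Rule $j$ says that the log-likelihood is $c_j$ if $\Theta$ is like $\theta_j$. The centroid $c_j$ starts at zero. Each observation $x$ updates it by

$$c_j\leftarrow c_j+[\ell(x,\theta_j)]\tag{4}$$

where the bracket rounds to the nearest multiple of $\eta/m$. The output $\sum_jp_j(\theta)c_j$ is an additive fuzzy system on the log scale. Its if-part functions can be negative as sinc sets can. After $t$ updates this output is within $2t\eta$ of the log-likelihood of those $t$ samples everywhere on $A$. Each centroid then takes $O(\log(tm/\eta))$ bits.

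### B. The Scheme

The scheme runs one copy of the following procedure for each integer $J\ge10$. Put $N=2^{2^J}$ and $\eta_i=2^{-2^i}$.

1. Wait until time $N^{1/32}$. Set $A_0=\mathcal D$.
2. For $i=0,\dots,J-6$ run the $\eta_i$-table on $A_i$ for the next $n_i=4^J\eta_i^{-2}$ samples. Keep its centroids. Put $\hat\Lambda_i=\sum_jp_jc_j/n_i$ and
$$A_{i+1}=\{\theta\in A_i:\hat\Lambda_i(\theta)\ge\max\nolimits_{A_i}\hat\Lambda_i-7\eta_i\}.$$
3. Run the $N^{-2}$-table on $A^*=A_{J-5}$ for the samples with $N^{1/16}<t\le N$. This is the *reporting table*.
4. At times $\sqrt N<n\le N$ report
$$F_n(\theta)\propto h(\theta)\,1_{A^*}(\theta)\exp\sum_jp_j(\theta)c_j.$$
Erase the copy after time $N$.

Step 2 ends before time $N^{1/16}$ because $\sum_in_i\le2\cdot4^JN^{1/32}$. The stored centroids determine each set $A_i$ and hence its table. So the anchors and if-part functions need no separate storage. The scheme reports $h$ if no copy reports yet or if $A^*$ has zero volume. The exponents serve the proof and make no claim to practical tuning.

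**Theorem 1:** *Best-Fit Compression Theorem.* The above deterministic scheme depends only on $g$ and $h$. For every source $P$ on $\mathcal X$ there is a constant $C$ such that (a) and (b) hold:

(a) $E\,\mathrm{TV}(F_n,f_n)\le Cn^{-1/8}$ for all $n\ge1$.

(b) With probability one and for all large $n$ the reporting table has at most $C\log^qn$ rules and $|\sigma_n|\le C\log^{q+1}n$.

The theorem does not assume identifiability or a nonsingular Fisher matrix or a Gaussian limit. It does not even need $g$ to integrate to one.

Step 2 adapts successive elimination [10] and the narrowing used for random-order streams [12]. Its new ingredient is that the surviving set needs only $O(\log^qn)$ rules. The scheme can afford to spend early samples on this search because no single sample moves the posterior much under any source.

**Corollary 1.1:** Suppose that $M$ is finite or that the model is an exponential family. Then almost surely the reporting table has $O(1)$ rules and the scheme stores $O(\log n)$ bits.

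The finite case is common. Let $g$ be an identifiable pdf and let $\theta_0\in M$. Then mixing any positive amount of $g(\cdot|\theta_0)$ into $P$ leaves $\theta_0$ as the only best fit. Best-fit sets of positive dimension arise when the source has a symmetry that the model breaks.

## IV. Complex Zeros of a Fuzzy Likelihood

Say that $g$ has *entire type* if

$$g(x|\theta)=a(x)\,b(\theta)\prod_{i=1}^I\Phi_i(x,\theta)^{\lambda_i}.\tag{5}$$

Here $a$ and $b$ are positive and analytic and the $\lambda_i$ are real. Each $\Phi_i$ is positive on $\mathcal X\times\mathcal D$ and is an entire function of finite order on $\mathbb C^{k+d}$. Finite order means that $|\Phi_i(w)|\le\exp(C(1+|w|)^C)$.

A standard additive fuzzy system with Gaussian, Cauchy, sinc, or hyperbolic-tangent sets is a ratio of two entire functions of finite order. So it has entire type when its numerator and denominator are positive on the box. The factor $b$ can normalize it. Truncated normal location mixtures and Student location models also have entire type. Triangle and Laplace sets are not analytic and lie outside this paper.

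Suppose $s\ge1$. A *chart* of $M$ is a holomorphic map $\varphi:U\to\mathbb C^d$ on an open polydisc $U\subset\mathbb C^s$ centered at zero. It must restrict to an analytic diffeomorphism from $U\cap\mathbb R^s$ onto a relatively open subset of $M$. Charts exist near the regular points of $M$ of top dimension [7]. Write $\Phi_i(x,u)$ for $\Phi_i(x,\varphi(u))$.

A point $p\in\mathbb C^k\times U$ is a *moving zero* if there is a holomorphic function $\Phi$ near $p$ with these properties:

- $\Phi(p)=0$ while $\nabla_x\Phi(p)\ne0$ and $\nabla_u\Phi(p)\ne0$.
- Each $\Phi_i$ equals $\Phi^{m_i}$ times a nonvanishing function near $p$ for some integer $m_i\ge0$.
- The net exponent $\lambda=\sum_i\lambda_im_i$ is not zero.

So the continued log-likelihood has a logarithmic singularity whose position in $x$ moves with the parameter. The *rank* of $p$ is one plus the rank of the bilinear form $\partial_x\partial_u\Phi(p)$ on $\ker\nabla_x\Phi(p)\times\ker\nabla_u\Phi(p)$. Full rank is a complex version of the rotational curvature condition of Phong and Stein [21].

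The *curvature rank* $r$ of the chart is the largest rank of a moving zero. It is $0$ if there is no moving zero. Note that $r\le q$.

**Theorem 2:** *Moving-Zero Theorem.* Let $g$ have entire type and let $\varphi$ be a chart with curvature rank $r$. Let $Q\subset U\cap\mathbb R^s$ be a compact box with nonempty interior. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of the integral operator from $L^2(Q)$ to $L^2(\mathcal X)$ with kernel $\ell(x,\varphi(u))$.

(a) If $r\ge1$ then $\tau_j\ge\exp(-Cj^{1/r})$ for all $j\ge1$.

(b) $r=0$ if and only if the likelihoods $g(\cdot|\varphi(u))$ with real $u\in U$ form an exponential family.

Analyticity gives well-known upper bounds on such singular values [4], [18], [25]. Part (a) goes the other way. One curved zero anywhere in the complex domain limits how well a low-rank kernel can approximate the log-likelihood on the real box.

## V. The Memory Lower Bound

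The next theorem applies to every recursive scheme. The scheme may know $P$ and $n$ in advance. It may also use a random seed that is independent of the data and costs no memory.

**Theorem 3:** *Memory Lower Bound.* Let $g$ have entire type and let each $g(\cdot|\theta)$ be a pdf on $\mathcal X$. Suppose that $P$ has a density bounded below by a positive constant and that distinct points of $M$ give distinct pdfs. Suppose that some chart of $M$ has curvature rank $r\ge1$. Then there are $\epsilon_0>0$ and $c>0$ such that for all large $n$ every recursive scheme with $E\,\mathrm{TV}(F_{2n},f_{2n})\le\epsilon_0$ satisfies

$$\Pr\big(|\sigma_n|>c\log^{r+1}n\big)>\epsilon_0.\tag{6}$$

No adversary picks the data. The second half of the sample moves the posterior to a random place in $M$. The state must then supply the slope of the first half's log-likelihood at that place. Analyticity turns many such slopes into the whole function. Theorem 2 shows that this function carries order $\log^{r+1}n$ bits at the needed precision.

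Call a memory order *optimal* if the scheme of Theorem 1 attains it and if every scheme whose expected error tends to zero needs it in the sense of (6).

**Corollary 3.1:** *Sharp growth law.* Suppose that the hypotheses of Theorem 3 hold with $r=q$. Then the optimal memory has order $\log^{q+1}n$. If $q=1$ then $r=q$ holds for every chart whose likelihoods do not form an exponential family.

**Corollary 3.2:** *Gap for a scalar parameter.* Let $d=1$ and let $g$ be an identifiable pdf of entire type. Let $P$ have a density bounded below by a positive constant. If $\Lambda$ is constant and the model is not an exponential family then the optimal memory has order $\log^2n$. In all other cases $O(\log n)$ bits suffice.

**Corollary 3.3:** *Every exponent occurs.* Let $\mathcal X=[-1,1]^d$ and $\mathcal D=[-\frac12,\frac12]^d$. Average $d$ copies of the rules in (1) to get the $3d$-rule likelihood

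$$g_d(x|\theta)=2^{-d}\Big(1+\frac1{2d}\sum_{i=1}^d\cos\pi(x_i-\theta_i)\Big).$$

Let $1\le s\le d$. Let the source have independent coordinates of which the first $s$ are uniform and the rest have pdf $g_1(\cdot|0)$. Then the optimal memory has order $\log^{s+1}n$.

Dimension alone does not fix the exponent. The product likelihood $\prod_ig_1(x_i|\theta_i)$ has $s=d$ under uniform data. But its log-likelihood is a sum of $d$ scalar kernels. So its tables have only $O(\log n)$ rules.

## VI. Conclusion

Exponential rule growth is not intrinsic to iterated inference with analytic fuzzy likelihoods on random data. A bounded reporting table suffices when the source has finitely many best fits. A continuum of best fits can force polylogarithmic growth on every recursive method. The dimension of that continuum bounds the exponent from above and the curvature of the likelihood's complex zeros bounds it from below.

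Three problems remain open. The exact exponent is unknown in general when $r<q$. The lower bound covers only errors below a threshold that depends on the model and the source. And we do not know whether a scheme can reach the optimal memory with polylogarithmic work per sample.

## Appendix: Proofs of Theorems

### A. Standard Facts

**Fact 1** (polynomial approximation [23], applied in each variable). Let a function be holomorphic and bounded on a complex neighborhood of a real box. Then its Chebyshev and Legendre coefficients decay geometrically. Truncation at degree $J$ in each variable has error at most $Ce^{-cJ}$ on a smaller complex neighborhood. The constants depend only on the box, the neighborhood, and the bound.

**Fact 2** (Łojasiewicz inequality and uniformization [7]). There is an $a>0$ such that $\mathrm{dist}(\theta,M)\le C(\Lambda^*-\Lambda(\theta))^a$ on $\mathcal D$. The set $M$ is a finite union of images of closed cubes of dimension at most $s$ under maps that are analytic near those cubes.

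**Fact 3** (propagation of smallness). Let an open polydisc $\Omega$ contain a compact real box and a compact set $\mathcal K$. For each $v>0$ there are $C,\kappa>0$ with the following property. Let $f$ be holomorphic with $|f|\le1$ on $\Omega$. If $|f|\le\eta$ on a subset of the box of volume at least $v$ then $|f|\le C\eta^\kappa$ on $\mathcal K$. The real-variable estimate is in [3], [24]. The two-constants theorem extends it to $\mathcal K$ one variable at a time.

**Fact 4** (Esseen's inequality [9] with a product of Fejér kernels). Any random vector $S\in\mathbb R^R$ and any $\rho>0$ satisfy

$$\sup_y\Pr(|S-y|_\infty\le\rho)\le(2\rho)^R\int_{|t|_\infty\le1/\rho}|Ee^{it\cdot S}|\,dt.$$

We also use two elementary estimates. Fact 1 gives a complex neighborhood $\mathcal N$ of $\mathcal D$ and a Chebyshev expansion

$$\ell(x,\theta)=\sum_\nu T_\nu(x)b_\nu(\theta),\qquad|T_\nu|\le1,\qquad\sum_\nu\sup_{\mathcal N}|b_\nu|<\infty.\tag{7}$$

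For a sample of size $t$ put $Z=(L_t-t\Lambda)/\sqrt t$ and $W=\sup_{\mathcal N}|Z|$. Then $W$ is at most a summable combination of the variables $|t^{-1/2}\sum_i(T_\nu(X_i)-ET_\nu)|$. The inequalities of Hoeffding and Jensen give

$$Ee^{cW^2}\le2\qquad\text{for all }t.\tag{8}$$

The function $L_t$ is $Ct$-Lipschitz on $\mathcal D$. Integrating over the points within $1/t$ of its maximizer gives

$$\int he^{L_t}\ge c\,t^{-d}e^{\max L_t}.\tag{9}$$

### B. The Upper Bound

**Lemma 1:** Suppose that each $\ell(\cdot,\theta)$ with $\theta\in A$ is within $\delta$ in the sup norm of a linear space $V$ of dimension $\rho$. Then $m(A,2(\rho+2)\delta)\le\rho+1$.

*Proof:* We use the maximal-volume idea of [11]. A partition of unity gives a continuous map $b:A\to V$ with $\|\ell(\cdot,\theta)-b(\theta)\|_\infty\le2\delta$. Take $b(\theta)=\ell(\cdot,\theta)$ if $\delta=0$.

The vectors $(1,b(\theta))$ span a space of some dimension $m\le\rho+1$. Choose $\theta_1,\dots,\theta_m\in A$ to maximize the absolute determinant of their vectors in this space. Cramer's rule gives

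$$(1,b(\theta))=\sum_jp_j(\theta)\,(1,b(\theta_j))$$

with continuous $p_j$ and $|p_j|\le1$. The first coordinate gives $\sum_jp_j=1$. The error in (3) is at most $2\delta+2m\delta$. Q.E.D.

Lemma 1 and Fact 1 show that $m(A,\eta)\le C\log^k(1/\eta)$ for all $A$ and all $\eta\le\frac12$. So every table in the scheme exists.

**Lemma 2:** For each $B\ge1$ there is a $C$ such that $m(A,\eta^B)\le C\log^q(1/\eta)$ whenever $0<\eta\le\frac12$ and $A\subset M(13\eta)$.

*Proof:* The last remark gives the exponent $k$. It also covers all $\eta$ above any fixed positive number. So we need only prove the exponent $s$ for small $\eta$.

Let $\theta\in A$ and let $\tilde\theta$ be a nearest point of $M$. Fact 2 gives $|\theta-\tilde\theta|\le C\eta^a$. Fix an integer $H>(B+1)/a$. Taylor's theorem gives

$$\ell(x,\theta)=\sum_{|\gamma|<H}\partial_\theta^\gamma\ell(x,\tilde\theta)\frac{(\theta-\tilde\theta)^\gamma}{\gamma!}+O(\eta^{aH}).$$

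Write $\tilde\theta=\psi(u)$ for one of the finitely many maps $\psi$ in Fact 2. Approximate each $\partial_\theta^\gamma\ell(x,\psi(u))$ within $\eta^{B+2}$ by a polynomial in $u$ of degree $O(\log(1/\eta))$. Fact 1 allows this uniformly in $x$.

The coefficients of these polynomials are functions of $x$. They span a space $V$ of dimension $O(\log^s(1/\eta))$ that does not depend on $\theta$. So $\ell(\cdot,\theta)$ is within $\eta^{B+1}$ of $V$ for small $\eta$. Apply Lemma 1. Q.E.D.

**Lemma 3:** $E\,\mathrm{TV}(f_{t+1},f_t)\le Ct^{-1/4}$ for all $t\ge1$.

*Proof:* The argument is related to the information identity for Gibbs posteriors in [2]. Write $\langle\cdot\rangle_t$ for the mean under $f_t$. The function $\log(f_{t+1}/f_t)$ equals $\ell(X_{t+1},\cdot)$ plus a constant. So the two Kullback–Leibler divergences satisfy

$$\mathrm{KL}(f_{t+1}\|f_t)+\mathrm{KL}(f_t\|f_{t+1})=\langle\ell(X_{t+1},\cdot)\rangle_{t+1}-\langle\ell(X_{t+1},\cdot)\rangle_t.\tag{10}$$

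Exchangeability shows that the first term on the right has expectation $E\langle L_{t+1}\rangle_{t+1}/(t+1)$. This is at most $\Lambda^*+C/\sqrt t$ by (8). The second term has expectation $E\langle\Lambda\rangle_t$. Inequality (9) gives

$$t\langle\Lambda\rangle_t+\sqrt t\,W\ \ge\ \langle L_t\rangle_t\ =\ \log\!\int he^{L_t}+\mathrm{KL}(f_t\|h)\ \ge\ t\Lambda^*-\sqrt t\,W-d\log t-C.$$

So $E\langle\Lambda\rangle_t\ge\Lambda^*-C/\sqrt t$. Thus (10) has expectation at most $C/\sqrt t$. Pinsker's inequality finishes the proof. Q.E.D.

**Theorem 1** (restated). The scheme has expected error $O(n^{-1/8})$. It almost surely uses $O(\log^qn)$ reporting rules and $O(\log^{q+1}n)$ bits.

*Proof:* Call copy $J$ *good* if each of its search blocks has $W\le2^J$. By (8) it fails to be good with probability at most $2J\exp(-c4^J)\le C/N$. The Borel–Cantelli lemma shows that almost surely all but finitely many copies are good.

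*The surviving sets.* A good copy has $|\hat\Lambda_i-\Lambda|\le2\eta_i+W/\sqrt{n_i}\le3\eta_i$ on $A_i$. We claim that

$$M(\eta_i)\subset A_{i+1}\subset M(13\eta_i).\tag{11}$$

Induction gives $M(\eta_i)\subset A_i$. So $\max_{A_i}\hat\Lambda_i$ is within $3\eta_i$ of $\Lambda^*$. Each point of $M(\eta_i)$ has $\hat\Lambda_i\ge\Lambda^*-4\eta_i$ and so survives. Each survivor has $\Lambda\ge\Lambda^*-(3+7+3)\eta_i$. This proves (11).

*Memory.* Recall that $\eta_{i+1}=\eta_i^2$. Lemma 2 and (11) show that table $i$ has $O(2^{iq})$ rules. Each centroid takes $O(2^i+J)$ bits. The reporting table has accuracy $N^{-2}=\eta_{J-6}^{128}$. So it has $O(2^{Jq})$ rules of $O(2^J)$ bits each. The total is $O(2^{J(q+1)})$ bits.

Only copies with $N^{1/32}\le n\le N$ are alive at time $n$. There are at most six of them and each has $2^J\le32\log_2n$. This proves (b).

*Error.* Let $\sqrt N<n\le N$ and put $n_0=N^{1/16}\le n^{1/8}$. Let $f^\circ$ be the exact posterior of the last $n'=n-n_0$ samples. Add the $n_0$ missing samples one at a time. Lemma 3 and exchangeability give

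$$E\,\mathrm{TV}(f_n,f^\circ)\le Cn_0n^{-1/4}\le Cn^{-1/8}.$$

Put $\eta=\eta_{J-6}=N^{-1/64}\ge n^{-1/32}$. Let $W$ refer to the last $n'$ samples. Then (9) gives

$$f^\circ(\mathcal D\setminus M(\eta))\le Cn^d\exp(-n'\eta+2\sqrt{n'}\,W).$$

This is $O(1/n)$ if $W\le n^{1/4}$. That condition fails with probability $O(1/n)$ by (8).

A good copy has $M(\eta)\subset A^*$. Its reporting table is within $2nN^{-2}\le2/n$ of the log-likelihood of the last $n'$ samples on $A^*$. So $E\,\mathrm{TV}(F_n,f^\circ)=O(1/n)$. A larger constant covers the finitely many times before the first report. This proves (a). Q.E.D.

*Proof of Corollary 1.1:* A finite $M$ has $q=0$. In an exponential family Lemma 1 with $\delta=0$ bounds the size of every table. The same bit count then applies with $q=0$. Q.E.D.

### C. The Moving-Zero Theorem

**Theorem 2** (restated). Curvature rank $r\ge1$ implies $\tau_j\ge\exp(-Cj^{1/r})$. Curvature rank zero is equivalent to an exponential family on the chart.

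*Proof of (a):* Put $\ell_0=\sum_i\lambda_i\log\Phi_i$ and $\Psi=\prod_i\Phi_i$. The kernel $\ell(x,\varphi(u))-\ell_0(x,u)$ has rank at most two. So it suffices to prove the bound for $\ell_0$. The proof bounds a determinant of Taylor coefficients near the zero and then carries that bound to the real box.

Let $p$ be a moving zero of rank $r$ with local function $\Phi$ and net exponent $\lambda$. Write $\xi=(\xi_1,\xi')$ and $\zeta=(\zeta_1,\zeta')$ in $\mathbb C^r$. Give $\xi_1$ and $\zeta_1$ weight two and give the other variables weight one. The definition of rank supplies linear maps $E:\mathbb C^r\to\mathbb C^k$ and $E':\mathbb C^r\to\mathbb C^s$ such that

$$\Phi(p+(E\xi,E'\zeta))=\xi_1+\zeta_1+q_1(\xi')+q_2(\zeta')-\xi'\cdot\zeta'+(\text{terms of weight}\ge3).\tag{12}$$

Here $q_1$ and $q_2$ are quadratic forms. The primed variables are absent if $r=1$.

Fix an integer $K\ge1$. For a point $w$ with $\Psi(w)\ne0$ let $\mathcal T(w)$ be the matrix of coefficients of $\xi^\alpha\zeta^\beta$ in $\ell_0(w+(E\xi,E'\zeta))$ for $1\le|\alpha|,|\beta|\le K$. It does not depend on the branch of the logarithm. Its size is $R=\binom{K+r}r-1$ and so has order $K^r$. Put $S=\sum_\alpha|\alpha|\le KR$. No constant below depends on $K$.

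*Step 1: An upper bound.* Choose a bounded polydisc $\Omega$ that contains $p$ and $\mathcal X\times Q$ and has closure in $\mathbb C^k\times U$. Let $w\in\Omega$. Each $|\Phi_i(w)|$ is at least $c|\Psi(w)|$. So each ratio $\Phi_i/\Phi_i(w)$ stays within $\frac12$ of $1$ on a polydisc of radius $c|\Psi(w)|$ about $w$. Cauchy's estimate gives

$$|\mathcal T(w)_{\alpha\beta}|\le(C/|\Psi(w)|)^{|\alpha|+|\beta|}.\tag{13}$$

So $\Delta_K=\Psi^{2S}\det\mathcal T$ obeys $|\Delta_K|\le R!\,C^{2S}\le e^{CKR}$. Riemann's extension theorem makes $\Delta_K$ holomorphic on all of $\Omega$ with the same bound.

*Step 2: A lower bound near the zero.* Put $p_t=p+(tEe_1,0)$ where $e_1$ is the first unit vector. Write $t=\rho^2$. Substitute

$$\xi_1=\rho^2(1+y_1),\qquad\xi'=\rho y',\qquad\zeta_1=\rho^2z_1,\qquad\zeta'=\rho z'$$

in (12) and let $\rho\to0$. Near $p$ the function $\ell_0$ is $\lambda\log\Phi$ plus a holomorphic function. So up to additive constants it converges uniformly near $y=z=0$ to

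$$\lambda\log(1+\tilde y+\tilde z-y'\cdot z'),\qquad\tilde y=y_1+q_1(y'),\quad\tilde z=z_1+q_2(z').$$

The argument of this logarithm factors as

$$(1+\tilde y)(1+\tilde z)(1-\hat y\cdot\hat z),\qquad\hat y=\frac{(\tilde y,y')}{1+\tilde y},\quad\hat z=\frac{(\tilde z,z')}{1+\tilde z}.$$

The first two factors add nothing to the mixed coefficients. The maps $y\mapsto\hat y$ and $z\mapsto\hat z$ fix zero and have identity derivative there. So they change the coefficient matrix only by triangular factors with unit diagonal. And

$$\log(1-\hat y\cdot\hat z)=-\sum_{\alpha\ne0}\frac{(|\alpha|-1)!}{\alpha!}\,\hat y^\alpha\hat z^\alpha$$

has a diagonal coefficient matrix whose diagonal entries have modulus at least $1/K$.

The substitution multiplies entry $(\alpha,\beta)$ of $\mathcal T(p_t)$ by $\rho$ raised to the weight of $\xi^\alpha\zeta^\beta$. Let $\omega_K$ be the sum of the weights of the $R$ monomials $\xi^\alpha$. Then $t^{\omega_K}\det\mathcal T(p_t)$ has a limit of modulus at least $(|\lambda|/K)^R$ as $t\to0$.

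Note that $\Phi(p_t)=t+O(t^2)$. So we can fix $t_0\le1$ independent of $K$ such that $p_t\in\Omega$ and $\Psi(p_t)\ne0$ for $0<|t|\le t_0$. The function $t^{\omega_K}\det\mathcal T(p_t)$ then extends holomorphically to this disc. The maximum principle gives a point on $|t|=t_0$ where $|\det\mathcal T(p_t)|\ge(|\lambda|/K)^R$. The function $|\Psi(p_t)|$ is bounded below on this circle. Hence

$$\max_{|t|=t_0}|\Delta_K(p_t)|\ge e^{-CKR}.$$

*Step 3: Return to the real box.* Divide $\Delta_K$ by the bound from Step 1 and apply Fact 3. Step 2 then forces a real point $w_K\in\mathcal X\times Q$ with $|\Delta_K(w_K)|\ge e^{-CKR}$.

The function $\Psi$ lies between positive constants on the real box. So $|\det\mathcal T(w_K)|\ge e^{-CKR}$ while (13) gives $\|\mathcal T(w_K)\|\le e^{CK}$. The absolute determinant is the product of the $R$ singular values. So singular value number $j=\lceil R/2\rceil$ of $\mathcal T(w_K)$ is at least $e^{-C_1K}$ for some constant $C_1$.

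*Step 4: Pass to the operator.* Let $A_J$ be the matrix of orthonormal Legendre coefficients of $\ell_0$ on $\mathcal X\times Q$ up to degree $J\ge K$ in each variable. It is a compression of the integral operator. So its singular values are at most those of the operator.

The Taylor matrix at $w_K$ of the truncated Legendre series has the form $BA_JB'$. The entries of $B$ and $B'$ are Taylor coefficients of Legendre polynomials. So Cauchy's estimate gives $\|B\|\,\|B'\|\le e^{CJ}$. Fact 1 and Cauchy's estimate also give

$$\|\mathcal T(w_K)-BA_JB'\|\le e^{CK-cJ}.$$

Take $J$ to be a large fixed multiple of $K$ so that this error is at most $\frac12e^{-C_1K}$. Then singular value number $\lceil R/2\rceil$ of $A_J$ is at least $e^{-CK}$. This holds for every $K$ and $R$ has order $K^r$. Monotonicity of the singular values proves (a).

*Proof of (b):* An exponential family gives an operator of finite rank. So it has $r=0$ by (a).

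Suppose conversely that there is no moving zero. Let $p$ be a regular point of the hypersurface $\{\Psi=0\}$ and let $\Phi$ be a local defining function with nonzero gradient. Each $\Phi_i$ is a power of $\Phi$ times a nonvanishing function near $p$ [13]. If the net exponent is zero then the derivatives of $\ell_0$ are holomorphic near $p$.

Otherwise each nearby point of the hypersurface has $\nabla_x\Phi=0$ or $\nabla_u\Phi=0$. Suppose that $\nabla_x\Phi(p)\ne0$. Then $\nabla_u\Phi$ vanishes on the hypersurface near $p$. The implicit function theorem shows that the hypersurface has a local defining function of $x$ alone. The case $\nabla_u\Phi(p)\ne0$ is symmetric.

In every case the mixed derivatives $\partial_x\partial_u\ell_0$ are holomorphic near $p$. The singular points of the hypersurface have codimension at least two. So the mixed derivatives extend to all of $\mathbb C^k\times U$ [13].

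Fix $x_0\in\mathcal X$. Integrate the mixed derivatives along segments from $x_0$ and from $0$. This gives a holomorphic function $H$ on $\mathbb C^k\times U$ that extends

$$\ell_0(x,u)-\ell_0(x,0)-\ell_0(x_0,u)+\ell_0(x_0,0).$$

Fix a real $u\in U$. Analytic continuation gives

$$\operatorname{Re}H(x,u)=\sum_i\lambda_i\big(\log|\Phi_i(x,u)|-\log|\Phi_i(x,0)|\big)+\text{constant}$$

on the connected set where these factors do not vanish.

Restrict to a complex line through $x_0$. Let $\Phi$ now denote any one of these factors. Jensen's formula bounds the mean of $\big|\log|\Phi|\big|$ on a circle of radius $\rho$ by $2\log^+\max|\Phi|-\log|\Phi(x_0)|$. This is $O(\rho^{n_1})$ for an integer $n_1$ that depends only on the orders of the $\Phi_i$. So the circle means of $|\operatorname{Re}H|$ are also $O(\rho^{n_1})$.

The Fourier formula for Taylor coefficients shows that all coefficients of $H$ above degree $n_1$ vanish on the line. So $H(\cdot,u)$ is a polynomial of degree at most $n_1$. Thus the functions $\ell(\cdot,\varphi(u))$ span a finite-dimensional space. Q.E.D.

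### D. The Lower Bound

**Theorem 3** (restated). Under the hypotheses of Section V a scheme with expected error at most $\epsilon_0$ at time $2n$ stores more than $c\log^{r+1}n$ bits at time $n$ with probability greater than $\epsilon_0$.

*Proof:* Split the sample into halves $y$ and $z$ of size $n$. Let $Z_y$ and $W_y$ be the quantities in (8) for the sample $y$ and likewise for other samples. Suppose that the expected error is at most $\epsilon_0$ and that $\Pr(|\sigma_n|>b)\le\epsilon_0$. Fix a seed for which the sum of these two quantities is at most $2\epsilon_0$. The report at time $2n$ then depends only on the state $\sigma(y)$ and on $z$.

*Step 1: Constants.* Define

$$\Gamma(v,\theta)=\int g(x|\varphi(v))\,\ell(x,\theta)\,dx.$$

The matrix $\partial_v\partial_u\Gamma(v,\varphi(u))$ at $v=u$ is the Fisher matrix along the chart. It is positive definite at some real $u_0$. Otherwise its kernel would contain a nonvanishing smooth vector field on an open set of constant rank. The pdf would then be constant along an integral curve of that field. This would contradict the assumption that distinct points of $M$ give distinct pdfs.

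Choose a small cube $Q$ centered at $u_0$ such that

$$|\nabla_u\Gamma(v,\varphi(u))-\nabla_u\Gamma(v',\varphi(u))|\ge c|v-v'|\qquad\text{for }u,v,v'\in Q.\tag{14}$$

Make $Q$ so small that $\varphi$ maps a closed polydisc around it into the interior of $\mathcal N$. Let $Q_{1/2}$ and $Q_{1/4}$ be the concentric cubes scaled by $\frac12$ and $\frac14$.

Use (8) to fix $B$ with $\Pr(W>B)\le\frac1{10}$. The difference $\Gamma(v,\varphi(v))-\Gamma(v,\theta)$ is the Kullback–Leibler divergence from $g(\cdot|\varphi(v))$ to $g(\cdot|\theta)$. Compactness bounds it below by a positive constant for $v\in Q_{1/4}$ and $\theta\in M\setminus\varphi(\operatorname{int}Q_{1/2})$. Fix $\omega$ so large that for all such pairs

$$\omega\,[\Gamma(v,\varphi(v))-\Gamma(v,\theta)]>4B+1.\tag{15}$$

Later constants may depend on $Q$, $B$, and $\omega$.

*Step 2: Tilt the second half.* Say that $(y,z)$ *succeeds* if its total-variation error is at most $\frac14$. Call $y$ *good* if $W_y\le B$ and $|\sigma(y)|\le b$ and the conditional failure probability given $y$ is at most $80\epsilon_0$. Markov's inequality shows that $y$ is good with probability at least $\frac45-2\epsilon_0\ge\frac12$.

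For $v\in Q_{1/4}$ define the tilted source

$$P_v=(1-\omega/\sqrt n)\,P+(\omega/\sqrt n)\,g(\cdot|\varphi(v)).$$

The density of $P$ is bounded below. So the likelihood ratio of $P_v^n$ to $P^n$ has second moment at most $e^{C\omega^2}$. The Cauchy–Schwarz inequality shows that a good $y$ fails with probability at most $(80\epsilon_0e^{C\omega^2})^{1/2}$ when $z\sim P_v^n$. Choose $\epsilon_0$ so that this is at most $\frac1{20}$.

Generate $z\sim P_v^n$ from a base sample $z_0\sim P^n$ as follows. Replace each entry independently with probability $\omega/\sqrt n$ by a draw from $g(\cdot|\varphi(v))$. Then

$$Z_z=Z_{z_0}+\omega(\Gamma(v,\cdot)-\Lambda)+e.\tag{16}$$

Here $e$ is $n^{-1/2}$ times a sum of $n$ independent centered terms. Each Chebyshev component of each term has variance at most $4\omega/\sqrt n$. So (7) gives $E\sup_{\mathcal D}|e|\le Cn^{-1/4}$.

Now fix two good samples $y$ and $y'$ with the same state. Consider the event

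$$\mathcal E_v:\quad W_{z_0}\le B,\qquad\sup\nolimits_{\mathcal D}|e|\le n^{-1/8},\qquad(y,z)\text{ and }(y',z)\text{ both succeed}.$$

It has probability at least $\frac34$ for each $v$ and all large $n$.

*Step 3: A shared report gives a shared near-maximizer.* Suppose that $\mathcal E_v$ occurs. The two reports coincide. So the two exact posteriors are within total variation $\frac12$. Hence both posterior pdfs are at least $1/(2\operatorname{vol}\mathcal D)$ at some common point $\theta$. By (9) this point maximizes both log-likelihoods up to $d\log n+C$.

Divide by $\sqrt n$ and use (16). Then $\theta$ maximizes

$$2\sqrt n\,(\Lambda-\Lambda^*)+G,\qquad G=Z_y+Z_{z_0}+\omega(\Gamma(v,\cdot)-\Lambda),$$

on $\mathcal D$ up to $Cn^{-1/8}$. The same holds with $y'$ in place of $y$. Cauchy's estimate bounds $G$ and its first two derivatives by a constant.

Comparison with any point of $M$ gives $\Lambda^*-\Lambda(\theta)\le C/\sqrt n$. So Fact 2 gives a point $\tilde\theta\in M$ within $Cn^{-a/2}$ of $\theta$. Fix $0<\gamma_0<\min(\frac18,\frac a2)$ and put $\delta=n^{-\gamma_0}$. The term $2\sqrt n(\Lambda-\Lambda^*)$ is nonpositive and vanishes on $M$. So for large $n$ the point $\tilde\theta$ maximizes both versions of $G$ on $M$ up to $\delta$.

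Compare $\tilde\theta$ with $\varphi(v)$. The function $\Lambda$ is constant on $M$ and $|Z_y+Z_{z_0}|\le2B$. So (15) forces $\tilde\theta=\varphi(u_v)$ for some $u_v\in Q_{1/2}$.

Put $G_v=G\circ\varphi$. A step of length $\sqrt\delta$ from $u_v$ along the gradient stays in $Q$ and gains at most $\delta$. The second-derivative bound then gives

$$|\nabla G_v(u_v)|\le C\sqrt\delta.\tag{17}$$

The same bound holds for the $y'$ version. Subtract the two gradients. Then $D=(Z_y-Z_{y'})\circ\varphi$ satisfies

$$|\nabla D|\le C\sqrt\delta\quad\text{on the ball of radius }\sqrt\delta\text{ about }u_v.\tag{18}$$

*Step 4: These balls fill a fixed volume.* Let $v$ range over a grid in $Q_{1/4}$ with spacing $C_2\sqrt\delta$. Averaging gives one base sample $z_0$ for which at least $\frac34$ of the grid points admit replacements such that $\mathcal E_v$ occurs. Fix this $z_0$ and one such replacement for each of those points.

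Take two of those points $v$ and $v'$. Then (14) and (17) and the second-derivative bound give

$$c\,\omega|v-v'|\le|\nabla G_v(u_v)-\nabla G_{v'}(u_v)|\le C\sqrt\delta+C|u_v-u_{v'}|.$$

These constants do not depend on $C_2$. So a large fixed $C_2$ ensures that $|u_v-u_{v'}|>2\sqrt\delta$. The balls in (18) are then disjoint. There are at least $c\delta^{-s/2}$ of them. So their union is a subset of $Q$ whose volume is at least a positive constant.

The partial derivatives of $D$ are holomorphic and bounded by a constant on a fixed polydisc around $Q$. Fact 3 spreads (18) to all of $Q$. So there is a fixed $\gamma\in(0,\frac12)$ such that for all large $n$

$$\|D-D(u_0)\|_{L^2(Q)}\le n^{-\gamma}\tag{19}$$

for every pair of good samples with the same state.

*Step 5: Each state covers little probability.* Define $T:L^2(Q)\to L^2(P)$ by the kernel $\ell(x,\varphi(u))-\ell(x,\varphi(u_0))$. Every function in its range has mean zero because $\Lambda$ is constant on $M$. This kernel differs by rank at most one from the kernel in Theorem 2. The density of $P$ is bounded below. So singular value number $j$ of $T$ is at least $c\,\tau_{j+1}$.

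Theorem 2 thus gives $R\ge c\log^rn$ singular values of $T$ that are at least $n^{-\gamma/2}$. We may take $R\le C\log^rn$. Let $e_1,\dots,e_R\in L^2(Q)$ be the corresponding orthonormal singular vectors and put

$$\chi(x)=(Te_1(x),\dots,Te_R(x)),\qquad S(y)=\sum_{t=1}^n\chi(y_t).$$

Bessel's inequality gives $|\chi|\le C$. The covariance matrix of $\chi$ is at least $n^{-\gamma}$ times the identity. Inequality (19) shows that good samples with the same state satisfy

$$|S(y)-S(y')|_\infty\le\rho=n^{1/2-\gamma}.$$

Let $|t|_\infty\le1/\rho$ and let $\chi'$ be an independent copy of $\chi$. Then $|t\cdot(\chi-\chi')|\le C\sqrt R/\rho\le1$ for large $n$. The inequality $\cos w\le1-w^2/4$ holds for $|w|\le1$. So

$$|Ee^{it\cdot\chi}|^2=E\cos\big(t\cdot(\chi-\chi')\big)\le\exp(-n^{-\gamma}|t|^2/2).$$

Fact 4 now bounds the probability of the good samples with any one state by

$$(2\rho)^R\int_{\mathbb R^R}\exp(-n^{1-\gamma}|t|^2/4)\,dt\le(8n^{-\gamma/2})^R.$$

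The good samples have probability at least $\frac12$ and use at most $2^{b+1}$ states. So $2^{b+1}(8n^{-\gamma/2})^R\ge\frac12$. This gives $b\ge c'\log^{r+1}n$ for some $c'>0$ and all large $n$. Any $c<c'$ proves (6). Q.E.D.

*Proof of Corollary 3.1:* Theorems 1 and 3 give the same order when $r=q$. Theorem 2(b) gives $r\ge1$ on a chart that is not an exponential family. So $r=q$ there if $q=1$. Q.E.D.

*Proof of Corollary 3.2:* A nonconstant analytic $\Lambda$ has finitely many maximizers on a compact interval. So Corollary 1.1 covers this case and the case of an exponential family.

Otherwise $M=\mathcal D$ and $q=1$. An affine chart covers the interior of $\mathcal D$. Its likelihoods do not form an exponential family because continuity would extend that property to the endpoints. Corollary 3.1 applies. Q.E.D.

*Proof of Corollary 3.3:* The pdf $g_d$ is identifiable and has entire type. The source density is bounded below. Periodicity shows that $\Lambda$ does not depend on $\theta_1,\dots,\theta_s$.

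Fix $i>s$ and condition on the other coordinates of the sample. The dependence on $\theta_i$ then has the form

$$E\log(A+\cos\pi(X_i-\theta_i))=\text{constant}+\frac{\cos\pi\theta_i}4\int_{-1}^1\cos(\pi w)\log(A+\cos\pi w)\,dw$$

with $A\ge d+1$. The integral is positive because the logarithm increases with $\cos\pi w$. So moving a nonzero $\theta_i$ to zero strictly increases $\Lambda$. Hence $M=[-\frac12,\frac12]^s\times\{0\}$ and $q=s$.

Use the chart $\varphi(u)=(u,0)$ and the entire factor

$$\Phi(x,u)=2d+\sum_{i\le s}\cos\pi(x_i-u_i)+\sum_{i>s}\cos\pi x_i.$$

Take $u=0$ and set every $x_i$ equal to one complex root of $\cos\pi x=-2$. Then $\Phi=0$ and both gradients are nonzero multiples of all-ones vectors. The mixed Hessian is $-2\pi^2$ times the $s\times s$ identity padded with zero rows. The dot product is nondegenerate on the vectors in $\mathbb C^s$ whose entries sum to zero. So the restricted form has rank $s-1$ and $r=s$. Corollary 3.1 gives the result. Q.E.D.
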